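# AN EXACT ORACLE INEQUALITY WITH OPTIMAL REMAINDER FOR SAME-REALIZATION PREDICTIONS IN AUTOREGRESSIVE PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We forecast the next value of an observed AR(∞) trajectory by least squares autoregressions. We construct a data driven order whose same-realization risk exceeds that of the best order $k\le n^{1-\eta}$ by at most $C_0\sigma^2/n$. The leading constant is exactly one, and the rate $1/n$ is optimal. It suffices that the coefficients decay like $i^{-\gamma}$ for some $\gamma>1$, and the noise need not have a density. The rule uses two penalties, one on each side of Mallows' $C_p$, and a randomized rounding. The plain average of the two penalized forecasts satisfies the same inequality, while no single penalty $x\sigma^2k/n$ with $x>1$ does. When the bias decays algebraically, the selected order beats the best fixed order by a constant factor, which is impossible for independent-realization predictions.

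**Key words:** order selection, exact oracle inequality, same-realization prediction, autoregressive process, aggregation.

## 1 Introduction

Let $(X_t)_{t\in\mathbb Z}$ be the stationary solution of
$$X_t=f^t+\sigma\xi_t,\qquad f^t=\sum_{i\ge1}\theta_i^*X_{t-i},\tag{1.1}$$
where $\theta^*$ and $\sigma>0$ are unknown. We make two assumptions.

**A1:** For some $s\in(1/2,1)$, $a>0$ and $M<\infty$,
$$\sum_{i\ge1}i^{2s}(\theta_i^*)^2\le M,\qquad \Big|1-\sum_{i\ge1}\theta_i^*z^i\Big|\ge a\quad\text{for }|z|\le1.$$

**A2:** The $\xi_t$ are i.i.d., with mean 0, variance 1 and finite moments of all orders.

The summability in **A1** holds for some $s$ as soon as $\theta_i^*=O(i^{-\gamma})$ with $\gamma>1$. Our aim is to forecast $X_{n+1}$ as well as the best least squares autoregression fitted to the same trajectory.

Shibata [17] proved that AIC is asymptotically efficient for forecasting an independent copy of the process. Ing and Wei [8, 9] treated the same realization. They showed that the ratio of the risk of AIC to the oracle risk tends to one, for orders up to $n^{1/2-\eta}$. They assume $\sum i^{1/2}|\theta_i^*|<\infty$, a Hölder continuous noise distribution function and a shape condition on the risk curve. Jirak and Köstenberger [10] obtained finite sample bounds for general weakly dependent processes. These concern an independent copy, and their leading constant is one plus a negative power of the oracle order.

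Kamila [11, Theorem 3.1] stated an inequality with leading constant one and remainder $2x\sigma^2/n$ for the penalty $x\sigma^2k/n$, $x\ge4$. The setting there is $\sum|\theta_i^*|<1$, $\gamma\ge8$, sub-Gaussian observations and orders up to $C\log n$. The last step of that proof replaces the penalty of the oracle by the smallest penalty, and Theorem 3.2 below shows that the statement fails for this rule. We show that an inequality of this form does hold for another rule, under weaker assumptions and against a much larger family.

The closest result of this form concerns Gaussian regression with fixed design. For ordered linear smoothers, Kneip [14] bounded the regret of $C_p$ by a term growing like the square root of the oracle risk. Bellec and Yang [3] reduced it to a constant times the noise variance, using a convex combination obtained by Q-aggregation. In our problem the design is random, the noise is not Gaussian, and the forecast is evaluated at a point that depends on the sample.

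Our contributions are the following.

(i) We prove an oracle inequality for the same-realization risk with leading constant one and remainder $C_0\sigma^2/n$, against all orders up to $n^{1-\eta}$. It holds for an average of two forecasts and also for a single selected order.

(ii) When the bias decays algebraically, the selected order has a strictly smaller first-order risk than the oracle.

(iii) The rate $1/n$ cannot be improved, and neither $C_p$ nor the penalty of [11] attains it.

Several ideas are borrowed. Absorbing the noise by a negative quadratic term is the mechanism of Q-aggregation [2, 3, 4]. Aggregates of two functions, including midpoints, appear in [1, 6, 12]. Setting aside the last $\sqrt n$ observations is a proof device in [8]; we build it into the criterion. The notation $\prec$ and the cumulant expansion are standard in random matrix theory [5, 13].

Section 2 defines the procedure and states preliminary results. Section 3 contains the main results and Section 4 the proofs.

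## 2 Model Selection Approach and Preliminary Results

### 2.1 Model Selection Approach

Fix $\eta\in(0,1/2]$. Put $m=\lfloor\sqrt n\rfloor$ and $n'=n-m$, and let $m\le K_n\le n^{1-\eta}$. We observe $X_{1-K_n},\dots,X_n$, so that, as in [9, 17], all models are fitted to the same responses. With $Z_t^k=(X_{t-1},\dots,X_{t-k})^\top$, let
$$\gamma_n(k)=\min_{\theta\in\mathbb R^k}\frac1n\sum_{t=1}^n(X_t-\theta\cdot Z_t^k)^2,$$
and let $\widehat\theta(k)$ be the minimizer of smallest norm. The forecast of order $k$ is $P_k=\widehat\theta(k)\cdot Z_{n+1}^k$, with $P_0=0$. The same-realization excess risk of a forecast $P$ is
$$\ell(P)=\mathbb E(X_{n+1}-P)^2-\sigma^2=\mathbb E(P-f^{n+1})^2\in[0,\infty].$$

Define $\gamma_n'(k)$ like $\gamma_n(k)$, with the sum stopped at $n'$, and set $\widehat\sigma^2=\gamma_n'(m)$. For $x>1$, let $J(x)$ be the smallest minimizer over $0\le k\le m$ of
$$C_x(k)=\gamma_n'(k)+x\,\widehat\sigma^2\,\frac kn.\tag{2.1}$$
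Given $x_1<2<x_2$, put $J_-=J(x_2)$ and $J_+=J(x_1)$, so that $J_-\le J_+$.

* The **averaged forecast** is $\overline P=\frac12(P_{J_-}+P_{J_+})$.
* The **selected order** $\widehat k$ is obtained by rounding $\overline P$. Among the orders in $[J_-,J_+]$, take one with the largest forecast $\le\overline P$ and one with the smallest forecast $\ge\overline P$. Draw $\widehat k$ from these two, by an independent randomization, so that $P_{\widehat k}$ has mean $\overline P$ given the data.

As a safeguard, if $\widehat\theta(k)$ has Euclidean norm larger than $n$ for some $k\le m$, we set $\overline P=0$ and $\widehat k=0$. The forecasts $P_k$ use the whole sample. Only the criterion (2.1) omits the last $m$ observations.

### 2.2 Notations

By scale equivariance we take $\sigma=1$, except in the statements of Section 3.

* $|u|$ and $|u|_1$ are the Euclidean and $\ell^1$ norms, $\|\cdot\|_{\rm op}$ is the operator norm, and $\|\cdot\|_p$ is the $L^p$ norm. Vectors are padded with zeros, $u_I$ is the restriction of $u$ to $I$, and $[k]=\{1,\dots,k\}$.
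* The constants $c,C>0$ and the meaning of "$n$ large" depend only on $s,a,M,\eta$, the penalty constants and the law of $\xi_0$. We always take $n$ large.
* An event holds *with overwhelming probability* (w.o.p.) if, for every $r$, its complement has probability at most $C_rn^{-r}$. We write $Y\prec y$, or $Y=O_\prec(y)$, if $|Y|\le n^\epsilon y$ w.o.p. for every $\epsilon>0$.
* $\mathcal F'=\sigma(\xi_t:t\le n')$, and $\mathbb E'$ denotes integration over $(\xi_t)_{t>n'}$. A linear form $U$ in the $\xi_t$ splits as $U^{\rm old}+U^{\rm new}$, according to $t\le n'$ or $t>n'$.

Bounds with $\prec$ are uniform in the orders involved. By a union bound they also hold at random orders. If $\|Y\|_2\le n^C$, restricting $Y$ to an event that holds w.o.p. changes its mean by $O(n^{-r})$ for every $r$.

### 2.3 Preliminary Results

Let $b_1^t,b_2^t,\dots$ be the Gram–Schmidt orthonormalization in $L^2$ of $X_{t-1},X_{t-2},\dots$, and write $b_{[k]}^t=\Gamma_kZ_t^k$. Put $\mu_i=\mathbb E[X_tb_i^t]$. The best linear predictor of order $k$ is $\theta^*(k)\cdot Z_t^k=\mu_{[k]}\cdot b^t$. Set
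$$\beta_k^t=f^t-\mu_{[k]}\cdot b^t,\qquad B_k=\mathbb E(\beta_k^t)^2=\sum_{i>k}\mu_i^2,\qquad L_k=B_k+\frac kn.$$
We drop the superscript when $t=n+1$. Define
$$z=\frac1n\sum_{t=1}^n\xi_tb^t,\qquad w_k=\frac1n\sum_{t=1}^n\beta_k^tb_{[k]}^t,\qquad D_k=\frac1n\sum_{t=1}^nb_{[k]}^t(b_{[k]}^t)^\top-\mathbf I.$$
In these coordinates the least squares estimator is $\mu_{[k]}+\rho_k$, where
$$(\mathbf I+D_k)\rho_k=z_{[k]}+w_k.\tag{2.2}$$
The forecast error is $F_k=P_k-f^{n+1}=\rho_k\cdot b-\beta_k$. We also put $e_k=\rho_k-z_{[k]}=w_k-D_k\rho_k$.

A prime means that the sums over $t$ stop at $n'$, with the factor $1/n$ unchanged. Thus $F_k'=\rho_k'\cdot b-\beta_k$. Lemma 3 and (2.2) give, for $k\le K_n$,
$$\|D_k\|_{\rm op}+|z_{[k]}|+|\rho_k|\prec\sqrt{k/n},\qquad |w_k|+|e_k|\prec\sqrt{kL_k/n}.\tag{2.3}$$
The same bounds hold with primes for $k\le m$. In particular, w.o.p. the safeguard is not triggered.

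Let $k^*$ minimize $L_k$ over $k\ge0$, and set
$$\delta=\frac14\Big(\frac12-\frac1{2s+1}\Big),\qquad\lambda=n^{-1/2-\delta},\qquad G=\{k:\ B_k\le\lambda,\ k\le n\lambda\}.$$
The set $G$ is an interval of integers contained in $[0,m/2]$. By Lemma 1, $L_{k^*}\le Cn^{-1/2-4\delta}$, so $k^*\in G$. The first two propositions reduce the problem to $G$.

**Proposition 1.** *(a) For $k\in G$ we have $F_k\prec\sqrt{L_k}$. Moreover, there is an event $\Omega_k$ holding w.o.p. such that $\mathbb E[F_k^2\mathbf 1_{\Omega_k}]=(1+o(1))L_k$, uniformly in $k$.*

*(b) For $k\le K_n$ with $k\notin G$, we have $\ell(P_k)\ge cn^{-1/2-2\delta}$.*

**Proposition 2.** *Let $\Xi=n^{-1}\sum_{t=1}^n\xi_t^2$. For $k\le m$,*
$$\gamma_n(k)=\Xi+B_k-k/n+O_\prec\big(\sqrt{L_k/n}\big),$$
*and likewise with primes. Moreover $\widehat\sigma^2=1+O_\prec(n^{-1/2})$, and $J(x)\in G$ w.o.p. for every $x>1$.*

These approximations are too rough for a remainder $1/n$. The proof rests instead on comparing two orders with an error that is small relative to their distance. For $j\le k$, let
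$$q(j,k)=\frac{k-j}n,\qquad d(j,k)=B_j-B_k+q(j,k).$$
Both are additive along intervals, and $L_k-L_j=2q(j,k)-d(j,k)$. Put $y=\mu+z'$.

**Proposition 3.** *Let $j<k$ belong to $G$, and write $I=(j,k]$ and $d=d(j,k)$. Then:*

*(a) $\gamma_n'(j)-\gamma_n'(k)=|y_I|^2+O_\prec(n^{-\delta}d)$, and likewise for $\gamma_n$ with $\mu+z$ in place of $y$;*

*(b) $P_k-P_j\prec\sqrt d$ and $P_k-P_j=y_I\cdot b^{\rm new}+O_\prec(n^{-\delta/2}\sqrt d)$;*

*(c) $F_k^2-F_j^2=F_k'^2-F_j'^2+O_\prec(n^{-\delta/2}d)$;*

*(d) $\mathbb E'[F_k'^2-F_j'^2]=|z_I'|^2-|\mu_I|^2+O_\prec(n^{-\delta}d)$.*

The remaining fluctuations on $I=(j,k]$ are measured by
$$\mathcal N(j,k)=|\mu_I\cdot z_I'|+\big||z_I'|^2-q(j,k)\big|+\sup_t\big(z_I'\cdot\mathbb E[\xi_tb_I]\big)^2.$$
We extend $d$ and $\mathcal N$ to $j>k$ by symmetry.

**Proposition 4.** *There is an absolute constant $A_0$ such that, for $n$ large, $j\in G$ and $\varepsilon>0$, the variable*
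$$\zeta=\max_{k\in G}\{\mathcal N(j,k)-\varepsilon d(j,k)\}\ge0$$
*satisfies $\mathbb E\zeta\le A_0\varepsilon^{-5}/n$.*

## 3 Oracle Inequality for Same Realization Prediction

**Theorem 3.1.** *Assume **A1** and **A2**, and let $\lfloor\sqrt n\rfloor\le K_n\le n^{1-\eta}$. Let $\widehat P$ be either*

*(a) the averaged forecast $\overline P$, with $4/3<x_1<2<x_2<4$, or*

*(b) the selected forecast $P_{\widehat k}$, with $x_1=1.9$ and $x_2=2.1$.*

*There are $C_0,c_0>0$ and $n_0$ such that, for all $n\ge n_0$,*
$$\ell(\widehat P)\le\min_{0\le k\le K_n}\ell(P_k)+\frac{C_0\sigma^2}n-\frac{c_0\sigma^2}n\,\mathbb E[J_+-J_-].\tag{3.1}$$
*In case (a), $C_0$ and $c_0$ depend only on $x_1,x_2$. In case (b), they depend only on $\mathbb E|\xi_0|^3$. The threshold $n_0$ depends only on $s,a,M,\eta,x_1,x_2$ and the law of $\xi_0$.*

We make some comments on this result.

* The last term is nonpositive. Dropping it gives an oracle inequality with leading constant one and remainder $C_0\sigma^2/n$. It is uniform over **A1** and includes autoregressions of finite order.
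* The assumptions of [11] imply **A1** and **A2**. The decay exponent goes from $\gamma\ge8$ to $\gamma>1$, and the largest order goes from $C\log n$ to $n^{1-\eta}$.
* The smoothness and shape conditions of [9] are not needed. We do not cover the dependent innovations of [10], nor the borderline sequences allowed in [9] that satisfy **A1** for no $s>1/2$.
* For the same $x_1,x_2$, Jensen's inequality gives $\ell(\overline P)\le\ell(P_{\widehat k})$. The point of (b) is that a single fitted model suffices.

**Corollary 1.** *Fix a process satisfying **A1** and **A2**, and let $\widehat P$ be as in Theorem 3.1.*

*(i) If infinitely many $\theta_i^*$ are nonzero, then $k^*\to\infty$ and*
$$\frac{\ell(\widehat P)}{\min_{k\le K_n}\ell(P_k)}\le1+\frac{C_0+o(1)}{k^*}.$$

*(ii) If $B_k\sim Bk^{-\alpha}$ with $B>0$ and $\alpha>1$, the upper limit of this ratio is strictly smaller than one.*

First-order gains from averaging are known [15, 16]. In (ii) the gain is also obtained by selecting one order. For an independent copy no data driven order can do this; see [17] and [10, Corollary 7]. It is possible here because $\widehat k$ uses the point at which the forecast is made. In the algebraic setting of [9, Example 2 and Theorem 2], the ratio for AIC tends to one, so $\widehat k$ improves on AIC by a constant factor. This agrees with the simulations in [9, Section 4], which suggested that AIC is not "strongly" efficient.

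Our second result gives lower bounds. Let $\mathbb P_{p,h}$ be the law of
$$X_t=hn^{-1/2}X_{t-p}+\sigma\xi_t$$
with standard Gaussian $\xi_t$. For any $p,h$ and all large $n$, this process satisfies **A1** with $a=1/2$ and $M=1$, as well as the assumptions of [11].

**Theorem 3.2.** *(i) There is $c>0$ such that, for $n$ large, every forecast $P$, randomized or not, satisfies*
$$\ell(P)\ge\min_{0\le k\le K_n}\ell(P_k)+c\sigma^2/n$$
*under at least one of $\mathbb P_{1,0}$ and $\mathbb P_{1,2}$.*

*(ii) Let $x>1$, and let $\widetilde K_n\to\infty$ with $\widetilde K_n\le\sqrt n$. Let $\widetilde k$ minimize $\gamma_n(k)+x\widetilde\sigma^2k/n$ over $1\le k\le\widetilde K_n$, where $\widetilde\sigma^2$ is $\sigma^2$ or $\gamma_n(\widetilde K_n)$. Under $\mathbb P_{p,h}$ with $h^2=xp/2$,*
$$\lim_{p\to\infty}\ \liminf_{n\to\infty}\ n\Big\{\ell(P_{\widetilde k})-\min_{1\le k\le\widetilde K_n}\ell(P_k)\Big\}=\infty.$$
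*The same holds when $\ell$ is replaced by the in-sample risk of [11, (2.3)].*

For $x\ge4$ and $\widetilde K_n=\lfloor\log n\rfloor$, part (ii) contradicts Theorem 3.1 of [11]. First-order inefficiency for $x\ne2$ was already shown, for other processes, in [9, (3.13)]. The case $x=2$ shows that no sharper analysis of Mallows' $C_p$ can yield (3.1).

## 4 Proofs

### 4.1 Proof of Theorem 3.1

Fix $j\in G$, and let $\varepsilon\in(0,1)$ be a constant chosen in Step 5. Let $H$ be the smallest interval containing $j,J_-,J_+$. With $\zeta$ as in Proposition 4, put
$$d_H=d(\min H,\max H),\qquad\mathcal E=\varepsilon d_H+\zeta+1/n.$$
Let $J_0=\lfloor(J_-+J_+)/2\rfloor$, $I_1=(J_-,J_0]$ and $I_2=(J_0,J_+]$. Write $d_0=d(J_-,J_+)$ and $q_0=q(J_-,J_+)$. All these objects are $\mathcal F'$-measurable. In this proof the constants in $O(\cdot)$ are absolute.

Let $\Omega'\in\mathcal F'$ be the event on which:

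* $J_\pm\in G$ and $|\widehat\sigma^2-1|\le\varepsilon$;
* $|z_{[m]}'|\le1$ and $|\rho_k'|\le1$ for all $k\in G$;
* the remainders in Proposition 3(a) for $\gamma_n'$, and in Proposition 3(d), are at most $\varepsilon d$ in absolute value for all pairs in $G$.

This event holds w.o.p.

**Step 1: the gain from combining.** Let $\Lambda$ be $(\widehat P-f^{n+1})^2$, averaged over the randomization. We claim that, unless the safeguard is triggered,
$$\Lambda\le\tfrac12(F_{J_-}^2+F_{J_+}^2)-\Phi(P_{J_0}-P_{J_-},\,P_{J_+}-P_{J_0}),\tag{4.1}$$
where $\Phi(u,v)=(u+v)^2/4$ in case (a) and $\Phi(u,v)=(uv)_+/2$ in case (b).

With $r=|P_{J_+}-P_{J_-}|/2$, we have $(\overline P-f^{n+1})^2=\frac12(F_{J_-}^2+F_{J_+}^2)-r^2$. This is (4.1) in case (a). In case (b) we must add the variance of the rounding. It is the product of the distances from $\overline P$ to the two retained forecasts, so it is at most $r^2$. Let $t=|P_{J_0}-\overline P|$. If $t\le r$, the variance is at most $rt\le r^2-(r^2-t^2)/2$. Since $r^2-t^2=(P_{J_0}-P_{J_-})(P_{J_+}-P_{J_0})$, the claim follows.

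Put
$$\Phi'=\Phi(y_{I_1}\cdot b^{\rm new},\,y_{I_2}\cdot b^{\rm new}),\qquad\Theta=\tfrac12(F_{J_-}'^2+F_{J_+}'^2)-F_j'^2-\Phi'.$$
By (4.1) and Proposition 3(b),(c), there is an event $\Omega\subset\Omega'\cap\Omega_j$, holding w.o.p., on which
$$\Lambda-F_j^2\le\Theta+\varepsilon d_H.$$
The $L^2$ norms of $\Lambda$ and $\Theta\mathbf 1_{\Omega'}$ are at most $n^C$, by the safeguard and the definition of $\Omega'$. Hence
$$\ell(\widehat P)\le\mathbb E[F_j^2\mathbf 1_{\Omega_j}]+\mathbb E\big[(\mathbb E'\Theta+\varepsilon d_H)\mathbf 1_{\Omega'}\big]+1/n.\tag{4.2}$$
In Steps 2–4 we work on $\Omega'$.

**Step 2: consequences of the minimization.** Let $k\le l$ belong to $H$. The indicator of $(k,l]$ is a sum or a difference of the indicators of the intervals joining $j$ to $k$ and $j$ to $l$. Therefore
$$\mathcal N(k,l)\le2\mathcal N(j,k)+2\mathcal N(j,l)\le4\mathcal E.\tag{4.3}$$
It follows that both $|y_{(k,l]}|^2$ and $\gamma_n'(k)-\gamma_n'(l)$ equal $d(k,l)+O(\mathcal E)$, and that
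$$\mathbb E'[F_l'^2-F_k'^2]=L_l-L_k+O(\mathcal E).\tag{4.4}$$
Since $J(x)$ minimizes $C_x$, for $x\in\{x_1,x_2\}$ and $k\le J(x)\le l$ in $H$ we get
$$d(k,J(x))\ge x\,q(k,J(x))-O(\mathcal E),\qquad d(J(x),l)\le x\,q(J(x),l)+O(\mathcal E).\tag{4.5}$$

**Step 3: the expected gain.** We show that
$$\mathbb E'\Phi'\ge g\,d_0-O(\mathcal E/\tau).\tag{4.6}$$
In case (a), $g=1/4$ and $\tau=1$. In case (b), $g=1/(13x_2)$ and $\tau\in(0,1]$ depends only on $\mathbb E|\xi_0|^3$.

By Lemma 1(c), for $k\in G$ the covariance matrix of $b_{[k]}^{\rm new}$ is within $Ckm^{-2s}\le Cn^{-\delta}$ of $\mathbf I$ in operator norm. In case (a) this gives $\mathbb E'\Phi'\ge\frac14(1-\varepsilon)|y_{I_1\cup I_2}|^2$, which implies (4.6).

In case (b), suppose first that $\mathcal E<\tau q_0$. Given $\mathcal F'$, consider the linear forms
$$U_i=\frac{\mu_{I_i}\cdot b^{\rm new}}{\sqrt{q_0/2}},\qquad V_i=\frac{z'_{I_i}\cdot b^{\rm new}}{\sqrt{q_0/2}},\qquad i=1,2.$$
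By (4.5), $\mathbb E'U_i^2\le2d_0/q_0\le4.2+O(\tau)$. Since $1/n\le\mathcal E$, we have $|I_i|/n=(1+O(\tau))q_0/2$. By (4.3), $\mathbb E'V_i^2=1+O(\tau)$, the covariances between distinct forms are $O(\tau)$, and each coefficient of $V_i$ on the $\xi_t$ is $O(\sqrt\tau)$. For $\tau$ small, Lemma 6 applies and gives
$$\mathbb E'\Phi'=\frac{q_0}4\,\mathbb E'\big((U_1+V_1)(U_2+V_2)\big)_+\ge\frac{q_0}{13}.$$
If instead $\mathcal E\ge\tau q_0$, we use $\Phi'\ge0$. In both situations $\mathbb E'\Phi'\ge q_0/13-\mathcal E/\tau$. Finally $q_0\ge d_0/x_2-O(\mathcal E)$ by (4.5), which proves (4.6).

**Step 4: a negative margin.** By (4.4) and (4.6), $\mathbb E'\Theta\le\Psi(j)+O(\mathcal E/\tau)$, where
$$\Psi(k)=\tfrac12(L_{J_-}+L_{J_+})-L_k-gd_0.$$
Set
$$c_1=\min\Big\{\frac12+g-\frac1{x_1},\ \ \frac1{x_2}-\frac12+g,\ \ 1-\frac2{x_2},\ \ \frac2{x_1}-1\Big\}.$$
In case (a), $c_1>0$ because $4/3<x_1<2<x_2<4$. In case (b), $g=1/27.3$ and $c_1>0.01$.

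For $J_-\le k\le J_+$, the inequalities (4.5) give
$$\Psi(k)=\big[(\tfrac12-g)d(J_-,k)-q(J_-,k)\big]+\big[q(k,J_+)-(\tfrac12+g)d(k,J_+)\big]\le-c_1d_0+O(\mathcal E).$$
If $j<J_-$, they give
$$\Psi(j)-\Psi(J_-)=2q(j,J_-)-d(j,J_-)\le-c_1d(j,J_-)+O(\mathcal E).$$
If $j>J_+$, they give
$$\Psi(j)-\Psi(J_+)=d(J_+,j)-2q(J_+,j)\le-c_1d(J_+,j)+O(\mathcal E).$$
So $\Psi(j)\le-c_1d_H+O(\mathcal E)$ in all cases. Hence
$$\mathbb E'\Theta+\varepsilon d_H\le-c_1d_H+C_1\mathcal E,$$
where $C_1\ge1$ is an absolute multiple of $1/\tau$.

**Step 5: conclusion.** Choose $\varepsilon=c_1/(2C_1)$. The last bound becomes $-c_1d_H/2+C_1(\zeta+1/n)$. Since $d_H\ge(J_+-J_-)/n$, inequality (4.2) and Proposition 4 yield
$$\ell(\widehat P)\le\mathbb E[F_j^2\mathbf 1_{\Omega_j}]+\frac{C_0}n-\frac{c_1}{2n}\mathbb E[J_+-J_-]\qquad\text{for all }j\in G.\tag{4.7}$$
The first term is at most $\ell(P_j)$, which settles the comparison with the orders in $G$. For $k\notin G$, take $j=k^*$. By Proposition 1,
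$$\mathbb E[F_{k^*}^2\mathbf 1_{\Omega_{k^*}}]\le Cn^{-1/2-4\delta}\le\ell(P_k).$$
This proves (3.1). ∎

### 4.2 Proof of Theorem 3.2

**The limit for fixed $p,h$.** Let $Y_1,Y_2,\dots,\widetilde Y_1,\widetilde Y_2,\dots$ be independent standard normal variables. For fixed $k$, the empirical covariance matrix of the $Z_t^k$ tends to $\mathbf I$ in probability. For fixed $i$,
$$n^{-1/2}\sum_{t=1}^nX_tX_{t-i}=n^{-1/2}\sum_{t=1}^n\xi_t\xi_{t-i}+h\mathbf 1_{i=p}+o_P(1),\qquad X_{n+1-i}=\xi_{n+1-i}+o_P(1).$$
Removing finitely many final terms does not affect these sums in the limit. The martingale central limit theorem therefore gives, jointly for finitely many $k$,
$$n(\gamma_n(k-1)-\gamma_n(k))\Rightarrow(Y_k+h\mathbf 1_{k=p})^2,\qquad\sqrt nF_k\Rightarrow\sum_{i\le k}Y_i\widetilde Y_i-h\mathbf 1_{k<p}\widetilde Y_p.\tag{4.8}$$

We next check that $\|(\mathbf I+D_k)^{-1}\|_{\rm op}$ is bounded in $L^4$. Split the rows into blocks of fixed length $k\nu$. The smallest eigenvalue is superadditive and $u\mapsto u^{-4}$ is convex, so it suffices to treat one block. A block contains $\nu$ vectors $Z_t^k$ with disjoint sets of time indices. For $n$ large, their joint density is at most a constant times that of independent $N(0,2)$ variables. The claim follows because an inverse Wishart matrix has fourth moments when $\nu$ is large enough.

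The variables $\sqrt n(z_{[k]}+w_k)$, $\sqrt n\beta_k$ and $b_{[k]}$ are bounded in every $L^r$. Thus $nF_k^2$ is uniformly integrable, and
$$n\,\ell(P_k)\to k+h^2\mathbf 1_{k<p}.\tag{4.9}$$

**Proof of (i).** Otherwise, along a subsequence, some forecasts $P$ exceed the oracle risk by at most $o(1/n)$ under both laws. Under $\mathbb P_{1,0}$ we have $\ell(P_0)=0$, so $\sqrt nP\to0$ in probability. Under this law, the log-likelihood ratio of the sample converges to $N(-2,4)$. By Le Cam's first lemma, $\mathbb P_{1,2}$ is contiguous to $\mathbb P_{1,0}$. Hence $\sqrt n(P-f^{n+1})=-2X_n+o_P(1)$ under $\mathbb P_{1,2}$, and $\liminf n\ell(P)\ge4$. This contradicts $n\ell(P_1)\to1$.

**Proof of (ii).** As in Proposition 2, $\widetilde\sigma^2=1+O_\prec(n^{-1/2})$ and $\widetilde k\in G$ w.o.p. By Proposition 3(a), w.o.p. the event $\widetilde k=k>p$ implies $|z_{(p,k]}|^2\ge\frac{1+x}2q(p,k)$. By Lemma 5, the latter event has probability at most $C(k-p)^{-3}$. So $\widetilde k$ is tight. Jointly with (4.8), it converges to the almost surely unique maximizer $k_\infty$ of
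$$S_k=\sum_{i\le k}\big((Y_i+h\mathbf 1_{i=p})^2-x\big),\qquad k\ge1.$$
Put $Q=\sum_{i\le p}Y_i^2$ and $A=\{k_\infty<p\}$. Fatou's lemma gives
$$\liminf_nn\,\ell(P_{\widetilde k})\ge R_p:=\mathbb E[Q\mathbf 1_{A^c}+h^2\mathbf 1_A].$$
By (4.9), the upper limit of $n\min_k\ell(P_k)$ is at most $\min(p,1+h^2)$.

Now let $p\to\infty$ with $h^2=xp/2$. We have $S_p=Q+2hY_p-h^2$ and
$$A=\Big\{S_p<\max_{1\le k<p}S_k-\max_{k\ge p}(S_k-S_p)\Big\}.$$
Both maxima are bounded in probability, since they come from random walks with drift $1-x<0$.

If $x\ne2$, then $S_p/p\to1-x/2$ and $Q/p\to1$ in $L^1$. Thus $R_p=p\max(1,x/2)+o(p)$, whereas $\min(p,1+h^2)\le p\min(1,x/2)+1$.

If $x=2$, then $p^{-1/2}(Q-p,S_p)\Rightarrow(\sqrt2Y_1,\sqrt2Y_1+2Y_2)$, with bounded second moments. Hence
$$\frac{R_p-p}{\sqrt p}=\frac{\mathbb E[(p-Q)\mathbf 1_A]}{\sqrt p}\longrightarrow-\mathbb E\big[\sqrt2Y_1\mathbf 1_{\sqrt2Y_1+2Y_2<0}\big]=\frac1{\sqrt{3\pi}}.$$
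In both cases the difference tends to infinity.

Finally, $\sum_{t=1}^n(\widehat\theta(k)\cdot Z_t^k-f^t)^2$ converges, jointly with (4.8), to $\sum_{i\le k}Y_i^2+h^2\mathbf 1_{k<p}$. It is uniformly integrable for the same reason as above. The argument therefore applies to the in-sample risk too. ∎

### 4.3 Proof of Corollary 1

Proposition 1 gives $\min_k\ell(P_k)\ge(1-o(1))L_{k^*}\ge(1-o(1))k^*/n$. If all $B_k$ are positive, then $k^*\to\infty$. So (i) follows from (3.1).

In (ii), $nL_{k^*}$ is of order $n^{1/(\alpha+1)}$. By (4.11) below, w.o.p.
$$C_x(k)-\Xi'=(1+o(1))\big(B_k+(x-1)k/n\big),$$
uniformly in $k\le m$. Hence $n^{-1/(\alpha+1)}J(x)$ converges in probability to the unique minimizer of $Bu^{-\alpha}+(x-1)u$, which is $(\alpha B/(x-1))^{1/(\alpha+1)}$. This limit is strictly decreasing in $x$. Thus $\mathbb E[J_+-J_-]\ge c'nL_{k^*}$ for some $c'>0$. Now (4.7) with $j=k^*$ and Proposition 1(a) give
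$$\ell(\widehat P)\le(1-c_1c'/2+o(1))L_{k^*}.\qquad∎$$

### 4.4 Proof of Proposition 1

**Orders in $G$.** Let $\widetilde F_k=z_{[k]}'\cdot b^{\rm new}-\beta_k$. Then
$$F_k-\widetilde F_k=e_k\cdot b+(z-z')_{[k]}\cdot b+z_{[k]}'\cdot b^{\rm old}.$$
By (2.3), Lemma 4 and Lemma 1(c), this is
$$\prec k\sqrt{L_k/n}+\sqrt{mk}/n+km^{-s}/\sqrt n\prec n^{-\delta/2}\sqrt{L_k}.$$
The vector $z'_{[k]}$ is centered and $\mathcal F'$-measurable, with covariance $(n'/n^2)\mathbf I$. Conditioning on $\mathcal F'$ shows that the two terms of $\widetilde F_k$ are uncorrelated. By Lemma 1(c), $\mathbb E\widetilde F_k^2=(1+o(1))L_k$. Lemma 2 gives $\|\widetilde F_k\|_p\le C_p\sqrt{L_k}$. So (a) holds with $\Omega_k=\{|F_k-\widetilde F_k|\le n^{-\delta/4}\sqrt{L_k}\}$.

**Small orders outside $G$.** Let $k<n^{1/2-2\delta}$ and $k\notin G$. Then $B_k>\lambda>n^\delta k/n$. By Lemma 4 and (2.3),
$$\rho_k\cdot b\prec\sqrt{k/n}+k\sqrt{L_k/n}\prec n^{-\delta/2}\sqrt{B_k}.$$
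Since $\|\beta_k\|_4\le C\sqrt{B_k}$, we obtain $\ell(P_k)\ge B_k/2\ge\lambda/2$.

**Large orders.** Let $n^{1/2-2\delta}\le k\le K_n$, and put $\varkappa=k/n\le n^{-\eta}$. Since $(2s+1)(1/2-4\delta)=1$, Lemma 1 gives $B_k\le Cn^{-4\delta}\varkappa$. Define
$$\mathbf g=z_{[k]}+w_k,\qquad\rho^\sharp=\sum_{i=0}^{\lceil6/\eta\rceil}(-D_k)^i\mathbf g,\qquad F^\sharp=\rho^\sharp\cdot b-\beta_k.$$
By (2.3), $F_k-F^\sharp\prec n^{-2}$ and $\rho^\sharp=z_{[k]}+O_\prec(\varkappa)$. The variable $F^\sharp$ is a polynomial of bounded degree in the innovations. Each of its moments, and of the moments of its derivatives, grows at most polynomially in $n$. It is therefore enough to prove $\mathbb E(F^\sharp)^2\ge c\varkappa$. We do so by correlating $F^\sharp$ with a test variable.

Let $T=(n-k,n]$ and $\mathbf c=n^{-1}\sum_{t=1}^{n-k}\xi_tZ_t^k$. Then $\mathbb E|\mathbf c|^2\le C\varkappa$, and $\Gamma_k\mathbf c=z_{[k]}+O_\prec(\varkappa)$ by Lemma 3. At each $\omega$, the martingale $\sum_l\mathbf c_le^{\mathrm il\omega}$ has variance at most $C\varkappa$. By Lemma 2(c), its supremum over $\omega$ is $\prec\sqrt\varkappa$.

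Set $\dot X_{n+1-l}=\mathbf c_l$ for $l\in[k]$, and $\dot X_t=0$ for $t\le n-k$. For $t\in T$, let $h_t=\dot X_t-\sum_i\theta_i^*\dot X_{t-i}$. Moving $(\xi_t)_{t\in T}$ in the direction $h$ moves $(X_t)_{t\le n}$ in the direction $\dot X$. The vector $h$ is independent of $(\xi_t)_{t\in T}$, and $|h|\le C|\mathbf c|$. The test variable is $W=\sum_{t\in T}h_t\xi_t$, and $\mathbb EW^2\le C\varkappa$.

Let $\kappa_p$ be the cumulants of $\xi_0$. The moment–cumulant recursion says that every polynomial $\varphi$ satisfies
$$\mathbb E[\xi_0\varphi(\xi_0)]=\sum_{p\ge1}\frac{\kappa_{p+1}}{p!}\mathbb E\varphi^{(p)}(\xi_0).$$
With $\partial_t=\partial/\partial\xi_t$ and $\partial_h=\sum_th_t\partial_t$, we get the finite expansion
$$\mathbb E[WF^\sharp]=\mathbb E[\partial_hF^\sharp]+\sum_{p\ge2}\frac{\kappa_{p+1}}{p!}\sum_{t\in T}\mathbb E[h_t\partial_t^pF^\sharp].\tag{4.10}$$

To bound the derivatives, let $\mathbf B$ be the matrix with rows $b_{[k]}^t$, $t\in T$, and let $\mathbf u=(X_t-\theta^*(k)\cdot Z_t^k)_{t\in T}$. The quantities $D_k$ and $\mathbf g$ depend on $(\xi_t)_{t\in T}$ only through $\mathbf B^\top\mathbf B/n$ and $\mathbf B^\top\mathbf u/n$. By Lemmas 2 and 3, $\|\mathbf B\|_{\rm op}+|\mathbf u|+|b_{[k]}|\prec\sqrt k$.

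Consider a displacement of $(X_t)_{t\in T}$ whose Fourier series is bounded by $\nu$. It moves $\mathbf B$ by a Toeplitz matrix times $\Gamma_k^\top$, hence by at most $C\nu$ in operator norm. By Parseval's identity and Lemma 1, it moves $\mathbf u$ and $b_{[k]}$ by at most $C\nu$. In this direction, the first derivatives of $D_k$ and $\mathbf g$ are $\prec\nu\sqrt k/n$, the second derivatives are at most $C\nu^2/n$, and the higher ones vanish.

For $\partial_t$ we can take $\nu=|\psi|_1\le C$, with $\psi$ as in Lemma 1. The product rule gives $\partial_t\rho^\sharp\prec\sqrt k/n$ and $\partial_t^p\rho^\sharp\prec1/n$ for $p\ge2$. Thus $\partial_t^pF^\sharp\prec\sqrt k/n$ for $p\ge2$. Since $|h|_1\prec\sqrt{k\varkappa}$,
$$\sum_{t\in T}h_t\partial_t^pF^\sharp\prec\varkappa^{3/2}.$$
For $\partial_h$ we have $\nu\prec\sqrt\varkappa$, so $\partial_h\rho^\sharp\cdot b\prec\varkappa^{3/2}$. Therefore
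$$\partial_hF^\sharp=\partial_h\rho^\sharp\cdot b+\rho^\sharp\cdot\Gamma_k\mathbf c-(\theta^*-\theta^*(k))\cdot\mathbf c=|z_{[k]}|^2+O_\prec(\varkappa^{3/2}+n^{-2\delta}\varkappa).$$
As $\mathbb E|z_{[k]}|^2=\varkappa$, (4.10) gives $\mathbb E[WF^\sharp]=(1+o(1))\varkappa$. The Cauchy–Schwarz inequality yields $\mathbb E(F^\sharp)^2\ge c\varkappa\ge cn^{-1/2-2\delta}$. ∎

### 4.5 Proof of Proposition 2

By Pythagoras' theorem,
$$\gamma_n(k)=\frac1n\sum_{t=1}^n(\xi_t+\beta_k^t)^2-\rho_k^\top(\mathbf I+D_k)\rho_k.$$
By Lemma 3, the first term is $\Xi+B_k+O_\prec(\sqrt{B_k/n})$. By (2.3) and Lemma 5, the quadratic form is
$$|z_{[k]}|^2+O_\prec\Big(\frac kn\sqrt{L_k}\Big)=\frac kn+O_\prec\big(\sqrt{L_k/n}\big),$$
where we used $k\le\sqrt n$. With primes there is an additional error $mB_k/n\le C\sqrt{B_k/n}$.

Taking $k=m$ gives $\widehat\sigma^2=1+O_\prec(n^{-1/2})$. Hence
$$C_x(k)=\Xi'+B_k+(x-1)k/n+O_\prec\big(\sqrt{L_k/n}\big).\tag{4.11}$$
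For $k\notin G$ we have $L_k>\lambda$, so $C_x(k)-\Xi'\ge c\lambda$ w.o.p. On the other hand, $C_x(k^*)-\Xi'\prec n^{-3\delta}\lambda$. So $J(x)\in G$ w.o.p. ∎

### 4.6 Proof of Proposition 3

We repeatedly use
$$|I|\le nd,\qquad k\le n\lambda,\qquad\sqrt d\ge n^{-1/2},\qquad\lambda\le n^{-\delta}\sqrt d,\qquad\sqrt\lambda\le n^{-1/4}.$$
For $l\in\{j,k\}$, (2.3) reads $\|D_l\|_{\rm op}+|\rho_l|\prec\sqrt\lambda$ and $|e_l|\prec\lambda$.

Let $v=\mu_I+\rho_k-\rho_j$ be the difference of the two estimators. Then
$$v=(\mu+z)_I+e_k-e_j=(\mu+z)_I+(e_k)_I+v_{[j]},\qquad v_{[j]}=-(D_kv)_{[j]}.\tag{4.12}$$
The last identity holds because both residual vectors are empirically orthogonal to the first $j$ regressors. Since $|z_I|\prec\sqrt{|I|/n}$, we obtain
$$|v|\prec\sqrt d,\qquad|v_{[j]}|\prec\sqrt{\lambda d},\qquad|v|_1\le\sqrt{|I|}\,|v|+\sqrt j\,|v_{[j]}|\prec\sqrt n\,d.\tag{4.13}$$
The same relations hold with primes.

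**(a)** We have $\gamma_n(j)-\gamma_n(k)=v^\top(\mathbf I+D_k)v$. By (4.12) and (4.13), this equals $|(\mu+z)_I|^2+O_\prec(\lambda\sqrt d+\sqrt\lambda\,d)$. The remainder is $\prec n^{-\delta}d$. The primed case is identical.

**(b)** We have $P_k-P_j=v\cdot b$. By Lemmas 2 and 4, $(\mu+z)_I\cdot b\prec\sqrt d$. Moreover,
$$(e_k)_I\cdot b+v_{[j]}\cdot b\prec\lambda\sqrt{nd}+\sqrt{\lambda d}\sqrt{n\lambda}=2n^{-\delta}\sqrt d.$$
Write $\Delta$ for an unprimed quantity minus its primed version. Lemma 4 with $T=(n',n]$ gives
$$\Delta z_I\cdot b\prec\sqrt{m|I|}/n\le n^{-1/4}\sqrt d.\tag{4.14}$$
Finally, $y_I\cdot b^{\rm old}\prec\sqrt d\sqrt k\,m^{-s}\prec n^{-\delta/2}\sqrt d$ by Lemma 1(c). This proves (b).

**(c)** Lemma 3 with $T=(n',n]$ gives, for $l\in\{j,k\}$,
$$\|\Delta D_l\|_{\rm op}\prec n^{-1/2},\quad|\Delta w_l|\prec n^{-1/4}\lambda,\quad|\Delta z_{[l]}|\prec n^{-1/4}\sqrt\lambda,\quad|\Delta z_I|\prec n^{-1/4}\sqrt d.$$
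From (2.2),
$$(\mathbf I+D_l)\Delta\rho_l=\Delta z_{[l]}+\Delta w_l-(\Delta D_l)\rho_l',\qquad\Delta e_l=\Delta w_l-D_l\Delta\rho_l-(\Delta D_l)\rho_l'.$$
Hence $|\Delta\rho_l|\prec n^{-1/4}\sqrt\lambda$ and $|\Delta e_l|\prec n^{-1/2}\sqrt\lambda$. Using Lemma 4 again,
$$\Delta F_l=\Delta z_{[l]}\cdot b+\Delta e_l\cdot b\prec n^{-1/4}\sqrt\lambda+\lambda\prec n^{-1/4}\sqrt\lambda.\tag{4.15}$$
By (4.12), $|\Delta v|\prec n^{-1/4}\sqrt d$, and then
$$|\Delta v_{[j]}|\le\|\Delta D_k\|_{\rm op}|v'|+\|D_k\|_{\rm op}|\Delta v|\prec n^{-1/2}\sqrt d.$$
The three-term decomposition in (4.12), together with (4.14), now gives
$$\Delta(F_k-F_j)=\Delta v\cdot b\prec n^{-1/4}\sqrt d+n^{-1/2}\sqrt\lambda\sqrt{nd}+n^{-1/2}\sqrt d\sqrt{n\lambda}\prec n^{-1/4}\sqrt d.\tag{4.16}$$
We know that $F_k-F_j\prec\sqrt d$ by (b), and that $F_k+F_j\prec\sqrt\lambda$ by Proposition 1(a). With (4.15) and (4.16), this yields
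$$\Delta\big[(F_k-F_j)(F_k+F_j)\big]\prec n^{-1/4}\sqrt{\lambda d}\le n^{-\delta/2}d.$$

**(d)** Freeze the $\mathcal F'$-measurable vectors $\rho_j',\rho_k'$. Then
$$U=F_k'-F_j'=v'\cdot b,\qquad V=F_k'+F_j'=(\rho_k'+\rho_j')\cdot b-\beta_k-\beta_j$$
are linear forms in the innovations. Let $\langle\cdot,\cdot\rangle$ be the scalar product of coefficient sequences. We have
$$\mathbb E'[UV]=\langle U,V\rangle-\langle U^{\rm old},V^{\rm old}\rangle+U^{\rm old}V^{\rm old}.$$
Note that $|\rho_l'|_1\prec\sqrt n\lambda\le1$. By Lemma 1(c) and (4.13), the last two terms are
$$\prec|v'|_1\big(1+|\rho_j'|_1+|\rho_k'|_1\big)m^{-2s}\prec n^{1/2-s}d\le n^{-\delta}d.$$
By orthonormality,
$$\langle U,V\rangle=|\rho_k'|^2+B_k-|\rho_j'|^2-B_j=|z_I'+(e_k')_I|^2+v_{[j]}'\cdot(\rho_k'+\rho_j')-|\mu_I|^2.$$
This equals $|z_I'|^2-|\mu_I|^2+O_\prec(\lambda\sqrt d)$, which proves (d). ∎

### 4.7 Proof of Proposition 4

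Let $k\ne j$ belong to $G$, let $I$ be the interval joining $j$ and $k$, and put $d=d(j,k)$. By Lemmas 2 and 5, for every deterministic unit vector $u$,
$$\mathbb E(\sqrt n\,u\cdot z_I')^{12}\le A,\qquad\mathbb E\big(n|z_I'|^2-|I|\big)^6\le A|I|^3,\tag{4.17}$$
with $1\le A\le C$. The vectors $a_t=\mathbb E[\xi_tb_I]$ satisfy $|a_t|\le1$ by Bessel's inequality, and $\sum_t|a_t|^2=|I|$. Hence $\mathbb E\sup_t(z_I'\cdot a_t)^{12}\le A|I|n^{-6}$. It follows that
$$\mathbb E\,\mathcal N(j,k)^6\le3^6A\,(d/n)^3.$$
Using $(u-v)_+\le u^6/v^5$ for $u\ge0$, $v>0$, and $nd\ge|k-j|$, we get
$$\mathbb E(\mathcal N(j,k)-\varepsilon d)_+\le\frac{3^6A}{\varepsilon^5\,n\,|k-j|^2}.\tag{4.18}$$
Summing over $k$ proves the proposition with a constant $C$ in place of $A_0$.

To obtain an absolute constant, fix an integer $q_1$ larger than the above value of $A$. The terms with $|k-j|>q_1$ contribute at most $2\cdot3^6\varepsilon^{-5}/n$.

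For the other terms, take any sequence of processes satisfying **A1** with the given constants, of intervals $I\subset[m]$ of fixed length, and of unit vectors $u\in\mathbb R^I$. The martingale $\sqrt n\,u\cdot z_I'$ has conditional variance $1+u^\top D_m'u$, which tends to one in probability. The fourth moments of its increments have a sum at most $C/n$. These two conditions imply convergence to $N(0,1)$ [7, Corollary 3.1]. Thus $\sqrt nz_I'$ converges to a standard Gaussian vector, and its moments converge by Lemma 2. Consequently, for $n$ large, (4.17) holds with an absolute $A$ whenever $|I|\le q_1$. Summing (4.18) over these intervals finishes the proof. ∎

### 4.8 Technical Lemmas

**Lemma 1.** *Write $X_t=\sum_{i\ge0}\psi_i\xi_{t-i}$.*

*(a) We have $|\theta^*|_1+|\psi|_1\le C$ and $\sum_{i\ge l}\psi_i^2\le Cl^{-2s}$. For $u\in\ell^2$, $c|u|^2\le\mathbb E(\sum_tu_tX_t)^2\le C|u|^2$. In particular, $\|\Gamma_k\|_{\rm op}+\|\Gamma_k^{-1}\|_{\rm op}\le C$.*

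*(b) We have $c|\theta^*-\theta^*(k)|^2\le B_k\le C(k+1)^{-2s}$ and $|\theta^*(k)|_1\le C$.*

*(c) For $k\le m/2$, both $\|b_k^{\rm old}\|_2$ and $\|\beta_k^{\rm old}\|_2$ are at most $Cm^{-s}$.*

*Proof.* (a) For a power series $\varphi$ and $0<s<1$, Parseval's identity shows that $\sum i^{2s}|\varphi_i|^2$ is a constant multiple of
$$\int_0^\infty\!\!\int_0^{2\pi}|\varphi(e^{\mathrm i(\omega+h)})-\varphi(e^{\mathrm i\omega})|^2\,d\omega\,\frac{dh}{h^{1+2s}}.$$
Passing from $1-\sum\theta_i^*z^i$ to its reciprocal multiplies the integrand by at most $a^{-4}$. So $\sum i^{2s}\psi_i^2\le a^{-4}M$. The $\ell^1$ bounds follow by Cauchy–Schwarz, since $s>1/2$. The spectral density is then bounded above and below, which gives the remaining claims.

(b) By (a), $B_k$ is comparable to $|\theta^*-\theta^*(k)|^2$. Comparing the projection with the truncation of $\theta^*$ gives $B_k\le C\sum_{i>k}(\theta_i^*)^2$. Then $|\theta^*(k)|_1\le|\theta^*|_1+C\sqrt{kB_k}\le C$.

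(c) By (a), $\|X_{n+1-i}^{\rm old}\|_2\le Cm^{-s}$ for $0\le i\le m/2$. We have $\beta_k=X_{n+1}-\xi_{n+1}-\theta^*(k)\cdot Z_{n+1}^k$. By symmetry of the autocovariance, the coefficients of $b_k$ on $Z_{n+1}^k$ are those of $(1,-\theta^*(k-1))$ in reverse order, divided by $\sqrt{1+B_{k-1}}$. Both bounds now follow from (b). ∎

Below, a polynomial in the innovations means an $L^2$ limit of polynomials of bounded degree in finitely many $\xi_t$. We write $\phi_0=1,\phi_1(\xi)=\xi,\phi_2,\dots$ for the orthonormal polynomials of the law of $\xi_0$. The next lemma is standard.

**Lemma 2.** *(a) A polynomial $Y$ of degree at most $r$ in the innovations satisfies $\|Y\|_p\le C_{p,r}\|Y\|_2$. In particular, $Y\prec\|Y\|_2$.*

*(b) The variances of $\sum a_{tu}\xi_t\xi_u$ and of $\sum a_{tu}X_tX_u$ are at most $C\sum a_{tu}^2$.*

*(c) If a random trigonometric polynomial of degree at most $n$ is $\prec y$ at each point, uniformly in the point, then its supremum is $\prec y$.*

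*Proof.* (a) The martingale differences of $Y$ have the form $\sum_{i=1}^r\phi_i(\xi_t)Y_{t,i}$, where $Y_{t,i}$ has degree at most $r-1$ in earlier innovations. By the inequalities of Burkholder and Minkowski, and by induction on $r$,
$$\|Y-\mathbb EY\|_p^2\le C\sum_{t,i}\|Y_{t,i}\|_p^2\le C\sum_{t,i}\|Y_{t,i}\|_2^2=C\operatorname{Var}Y.$$

(b) The first bound follows by expanding the square. The second follows from it, because convolution by $\psi$ is bounded on $\ell^2$.

(c) By Bernstein's inequality for derivatives, the supremum is at most twice the maximum over $8n$ equally spaced points. ∎

**Lemma 3.** *Let $T$ be an interval of $N\le n$ times, let $k\le N$, and let $I\subset[k]$. With all sums over $t\in T$,*
$$\Big\|\sum\big(b_{[k]}^t(b_{[k]}^t)^\top-\mathbf I\big)\Big\|_{\rm op}\prec\sqrt{Nk},\qquad\Big|\sum\xi_tb_I^t\Big|\prec\sqrt{N|I|},\qquad\Big|\sum\beta_k^tb_{[k]}^t\Big|\prec\sqrt{NkB_k},$$
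$$\Big|\sum\xi_t\beta_k^t\Big|+\Big|\sum\big((\beta_k^t)^2-B_k\big)\Big|\prec\sqrt{NB_k}.$$

*Proof.* Except for the first bound, it suffices by Lemma 2(a) to bound second moments. The sums containing the factor $\xi_t$ are martingales, and their bounds are immediate.

Let $u=\theta^*-\theta^*(k)$. For $i\le k$, the sum $\sum_t\beta_k^tX_{t-i}$ is a centered quadratic form in $X$, whose squared coefficients add up to $N|u|^2\le CNB_k$. The form $\sum_t(\beta_k^t)^2$ has matrix $\mathbf U^\top\mathbf U$, where the $N$ rows of $\mathbf U$ are shifts of $u$. Its Hilbert–Schmidt norm is at most $|u|_1\sqrt N|u|\le C\sqrt{NB_k}$. Lemma 2(b) and Lemma 1(a) give the corresponding bounds.

For the first bound we may replace $b_{[k]}^t$ by $Z_t^k$ and take $T=[N]$. Let $\widetilde X_t=X_t\mathbf 1_{0\le t<N}$, with lag vectors $\widetilde Z_t^k$. The matrix $\sum_{t\in\mathbb Z}\widetilde Z_t^k(\widetilde Z_t^k)^\top$ is Toeplitz, with entries $c_l=\sum_t\widetilde X_t\widetilde X_{t+l}$. After centering, its norm is at most
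$$\sup_\omega\Big|\sum_{|l|<k}(c_l-\mathbb Ec_l)e^{\mathrm il\omega}\Big|.$$
For each $\omega$ this is a centered quadratic form with at most $2Nk$ coefficients of modulus one. By Lemma 2, the supremum is $\prec\sqrt{Nk}$.

The Toeplitz matrix differs from $\sum_{t\in T}Z_t^k(Z_t^k)^\top$ by three Gram matrices. They come from the rows $1\le t<k$ of $Z$, the same rows of $\widetilde Z$, and the rows $N<t<N+k$ of $\widetilde Z$. Each block of rows is a Toeplitz matrix whose symbol is a Fourier sum of at most $2k$ consecutive observations. By Lemmas 1 and 2, its norm is $\prec\sqrt k$. So the three Gram matrices and their expectations are $\prec k\le\sqrt{Nk}$. ∎

**Lemma 4.** *Let $T$ be a finite set of times and $I\subset[k]$. Let $W=\sum_t\xi_ta_t$ with deterministic $a_t\in\mathbb R^I$. Then*
$$\mathbb E\Big(\sum_{t\in T}\xi_t\,b_I^t\cdot W\Big)^2\le C(|T|+k)\,\mathbb E|W|^2.$$

*Proof.* Put $Y_t=b_I^t\cdot(W-\xi_ta_t)$. The sum equals $\sum\xi_t^2\,b_I^t\cdot a_t+\sum\xi_tY_t$. The first part has $L^2$ norm at most $C\sum_{t\in T}|a_t|\le C(|T|\,\mathbb E|W|^2)^{1/2}$.

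The variable $Y_t$ is quadratic and does not involve $\xi_t$. Expand $\xi_tY_t$ in the orthonormal basis of products $\prod_u\phi_{i_u}(\xi_u)$. Every basis element that appears involves $\xi_t$ and at most two other innovations. A given element therefore appears for at most three values of $t$, and
$$\mathbb E\Big(\sum\xi_tY_t\Big)^2\le3\sum\mathbb EY_t^2.$$
The coordinates of $b_I^t$ are orthonormal, so Lemma 2(b) gives $\operatorname{Var}Y_t\le C\,\mathbb E|W|^2$. Also $\mathbb EY_t=\mathbb E[b_I^t\cdot W]$. For any unit vector $(u_t)$, Lemma 1(a) gives $\mathbb E|\sum u_tb_I^t|^2\le Ck$, and hence $(\sum u_t\mathbb EY_t)^2\le Ck\,\mathbb E|W|^2$. Thus $\sum(\mathbb EY_t)^2\le Ck\,\mathbb E|W|^2$. ∎

**Lemma 5.** *For $I\subset[m]$ and $p\ge2$, we have $\big\||z_I|^2-|I|/n\big\|_p\le C_p\sqrt{|I|}/n$. The same holds for $z'$.*

*Proof.* By Lemma 2 we may take $p=2$. For $N\in\{n,n'\}$,
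$$\Big|\sum_{t=1}^N\xi_tb_I^t\Big|^2-N|I|=\sum_t\big(|b_I^t|^2-|I|\big)+\sum_t(\xi_t^2-1)|b_I^t|^2+2\sum_t\xi_t\sum_{1\le u<t}\xi_u\,b_I^u\cdot b_I^t.$$
Each term of the first sum has $L^2$ norm at most $C\sqrt{|I|}$, by Lemma 2(b). The second sum is a martingale with norm at most $C\sqrt n|I|$. The third is a martingale whose increments have variance at most $Cn|I|$, by Lemma 4. The total norm is at most $Cn\sqrt{|I|}$. Finally, $(n-N)|I|\le m^2\le n$. ∎

**Lemma 6.** *For every $M_3$ there is $\tau_0>0$ with the following property. Suppose $\mathbb E|\xi_0|^3\le M_3$, and let $U_1,U_2,V_1,V_2$ be finite linear forms in the $\xi_t$ such that:*

* *$\mathbb EU_i^2\le5$ and $|\mathbb EV_i^2-1|\le\tau_0$;*
* *the six covariances between distinct forms, and all coefficients of $V_1,V_2$, are at most $\tau_0$ in absolute value.*

*Then $\mathbb E\big((U_1+V_1)(U_2+V_2)\big)_+\ge4/13$.*

*Proof.* Suppose not, and take counterexamples with $\tau_0\to0$. The law of $\xi_0$ may vary along the sequence. Passing to a subsequence, $(U_1,U_2)$ converges in law.

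Let $U=\sum u_t\xi_t$ be a fixed linear combination of $U_1,U_2$, and let $V=\sum v_t\xi_t$ be one of $V_1,V_2$. Put $\chi(r)=\mathbb Ee^{\mathrm i(U+rV)}$. Taylor's formula gives
$$\big|\mathbb E[\xi_0e^{\mathrm iu\xi_0}]-\mathrm iu\,\mathbb Ee^{\mathrm iu\xi_0}\big|\le(1+M_3/2)u^2.$$
Uniformly in $r\in[0,1]$, it follows that
$$\chi'(r)=-\big(\mathbb E[UV]+r\,\mathbb EV^2\big)\chi(r)+O\Big(\max_t|v_t|\sum_t(u_t+rv_t)^2\Big)=-r\,\mathbb E[V^2]\,\chi(r)+o(1).$$
Hence $\chi(1)=e^{-\mathbb EV^2/2}\chi(0)+o(1)$. The four forms therefore converge jointly in law. In the limit, $V_1$ and $V_2$ are independent standard normal variables, independent of $(U_1,U_2)$.

Let $Y=(U_1+V_1)(U_2+V_2)$. A standard normal variable $N$ satisfies $\mathbb E|u+N|\ge\sqrt{2/\pi}$ for every $u$. So Fatou's lemma gives $\liminf\mathbb E|Y|\ge2/\pi$. Since $\mathbb EY\to0$, we get $\liminf\mathbb EY_+\ge1/\pi>4/13$, a contradiction. ∎
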